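# The Exact Difficulty of Inductive Inference from Theory-Laden Data

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A scientist is handed a hypothesis and a list of the ways the world might be. Before collecting any data, she would like to know whether some method is sure to lead her to the truth, and if so, how to find one. Since the work of Putnam [21] and Gold [7], learning theorists have answered such questions in a characteristic way. They state a simple structural condition on the list. When the condition holds, they build a method from it. When it fails, they build a *demon*, a way of presenting the data that defeats every method. Angluin's theorem on tell-tale sets [1] is the model.

Kelly and Glymour [15] extended this program to inquiry through conceptual revolutions (see also [14], [16]). Their scientist chooses a conceptual scheme at each stage, and both the truth value of the hypothesis and the available evidence depend on her choice. She succeeds if she is eventually always right relative to the scheme she is using. For countably many worlds and finitely many schemes, they found a structural condition for solvability, the existence of a complete, safe revolution tree. They also found a method that solves every solvable problem, and offered it as a reply to those who hold that no general methodology survives conceptual change. They showed that their condition is insufficient when there are infinitely many schemes. They asked what happens beyond the finite case, and what computationally bounded methods can achieve.

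The infinite case is central to the philosophical dispute, since only there can a scientist keep adopting *new* schemes. We determine exactly how hard it is.

1. For countably many worlds and schemes, solvability is complete for the class $\Game\Pi^0_3$. That is, it is exactly as hard as deciding who wins an infinite game with a $\Pi^0_3$ winning condition. So solvability is neither analytic nor coanalytic, no Borel procedure supplies a method for every solvable problem, and some computable, solvable problem has no hyperarithmetical solution.

2. Every such problem has either a reliable method or a demon. Over the base theory $\mathsf{ATR}_0$, this statement is *equivalent* to $\Sigma^0_3$ determinacy. So it cannot be proved even from $\Delta^1_3$ comprehension, which is far stronger than the five standard systems of reverse mathematics.

3. For compact sets of worlds, the same statement is equivalent to the large cardinal axiom that every real has a sharp.

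The lower bounds need only one hypothesis, two truth values and two possible data.

The earlier classifications known to us lie much lower. Beros [3] placed the standard criteria of language learning within the first five levels of the arithmetical hierarchy. Rossegger, Slaman and Steifer [22] obtained $\Pi^1_1$-completeness for learning equivalence relations on Cantor space. Hölzl, Jain and Stephan [11] studied the axioms needed for Angluin's theorem, for which arithmetical comprehension suffices.

Kelly [14] treats ordinary inquiry as an infinite game, and open games are used in statistical learning theory [5]. Juhl [13] asked whether every unsolvable inductive problem has a demon, and showed that for arbitrary problems the answer depends on one's set theory. His undetermined problems, like the undecidable learning problem of [2], involve the continuum hypothesis. Our second result concerns countable objects only, and our third yields a single effectively given example.

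Section 2 fixes definitions. Section 3 gives locking sequence lemmas for methods and for demons. Section 4 uses them to reduce inquiry to a $\Pi^0_3$ game. Section 5 shows that every $\Pi^0_3$ game can be simulated by inquiry, and derives the first two results. Section 6 proves the third, and Section 7 draws some morals.

## 2. Notation and Definitions

### 2.1 Worlds and Systems

Fix a hypothesis $s$ and a countable, nonempty set $C$ of *schemes*. Data are coded as natural numbers.

A *world* $f$ assigns to each $c\in C$ a truth value $tv_f(c)\in\{\mathsf T,\mathsf F,\mathsf U\}$ for $s$ and a nonempty evidence set $E_f(c)\subseteq\omega$. A *system* $\mathcal F$ is a nonempty set of worlds.

These are the only features of the "worlds-in-themselves" of [15] that bear on detection. Every such assignment is realized in that framework with $s$ unobservable. Nonemptiness ensures that there is always a datum to present.

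We write $E_f=\{(c,e):e\in E_f(c)\}$. For $X\subseteq C\times\omega$ and $Z\subseteq C$, we write $X|Z=X\cap(Z\times\omega)$.

A *conjecture* is a pair $(c,b)$ of a scheme and a truth value. It is *correct* in $f$ if $b=tv_f(c)$, and is an *error* in $f$ otherwise.

Fix enumerations of $C\times\omega$ and of the conjectures. "The first $k$ members" of a set means all its members if it has fewer than $k$. For a sequence $x$, $x[k]$ is its initial segment of length $k$, and $*$ denotes concatenation.

### 2.2 Runs, Detectors and Demons

A *run* is a sequence $t=(c_0,b_0),e_0,(c_1,b_1),e_1,\dots$ of conjectures and data. A *finite run* is an initial segment of even length. Define:

- $\mathrm{data}(t)$ is the set of pairs $(c_n,e_n)$ in $t$.
- $\mathrm{rec}(t)$ is the set of schemes that *recur*, that is, occur infinitely often in $t$.
- $t$ is *for* $f$ $\iff$ $\mathrm{data}(t)\subseteq E_f$ and $E_f|\mathrm{rec}(t)\subseteq\mathrm{data}(t)$.
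- $t$ is *successful* $\iff$ for each $f\in\mathcal F$, if $t$ is for $f$ then $t$ contains only finitely many errors in $f$.

A *detector* $\delta$ chooses each conjecture as a function of the run so far. It is *reliable* if every $\delta$-run is successful, and $\mathcal F$ is *detectable* if it has a reliable detector. This is truth detection *simpliciter* in the sense of [15].

A *demon* $\nu$ chooses each datum as a function of what precedes it, in such a way that no $\nu$-run is successful. No system has both a reliable detector and a demon.

### 2.3 Codes and Games

A countable system is given as a list $f_0,f_1,\dots$, and its worlds are named by their indices. Its *code* is a real that records the relations $e\in E_{f_i}(c)$ and $tv_{f_i}(c)=b$. The system is *computable* if its code is.

In the game $G(A)$, players I and II alternately choose the entries of an infinite sequence $x$, and I wins if $x\in A$. The principle $\Sigma^0_3\text{-Det}$ says that one of the players has a winning strategy whenever $A$ is $\Sigma^0_3$ in some real. Equivalently, this holds whenever $A$ is $\Pi^0_3$ in some real.

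For $\Pi^0_3$ and for coanalytic games we may assume that the moves are bits. A player spells $n$ as $1^n0$ while the opponent's bits are ignored, and loses if he never finishes. This preserves both classes, and winning strategies translate computably in both directions.

For a pointclass $\Gamma$, the class $\Game\Gamma$ consists of the sets $\{a:\text{I has a winning strategy in }G(P_a)\}$ with $P\in\Gamma$. We use the following known facts. The axiom systems are defined in [23].

**(G1)** $\Sigma^0_3\text{-Det}$ is true [6]. It is provable in $\Pi^1_3\text{-}\mathsf{CA}_0$ but not in $\Delta^1_3\text{-}\mathsf{CA}_0$ [24]. See [9] for a finer calibration.

**(G2)** $\mathsf{ATR}_0$ proves that $\Pi^0_2$ games with binary moves are determined [20].

**(G3)** The classes $\Game\Pi^0_3$ and $\Game\Sigma^0_3$ are dual, and each contains $\Sigma^1_1\cup\Pi^1_1$. They have universal sets, so a set complete for one is not in the other. The same holds in boldface. Moreover, $\Game\Sigma^0_3$ is a Spector pointclass, and so is closed under existential quantification over the reals in $\Game\Sigma^0_3\cap\Game\Pi^0_3$ ([19, 4D.3 and 6D]; see also [25]).

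**(G4)** Borel games are determined [18]. All coanalytic games are determined if and only if every real has a sharp [17], [10]. There is a lightface $\Pi^1_1$ set $A$ such that, provably in ZFC, I has no winning strategy in $G(A)$, and II has one if and only if $0^\#$ exists (see the proof of [12, Theorem 33.19]).

## 3. Locking Sequence Lemmas

### 3.1 Locking a Detector

The first lemma is Lemma 3.1 of [15], which descends from the Blums [4]. We include a short proof. Given $\delta$, an *$f$-extension* of a finite $\delta$-run $\gamma$ is a finite $\delta$-run $\sigma\supseteq\gamma$ with $\mathrm{data}(\sigma)\subseteq E_f$.

**Lemma 3.1:** Let $\delta$ be reliable, let $f\in\mathcal F$, and let $\gamma$ be a finite $\delta$-run with $\mathrm{data}(\gamma)\subseteq E_f$. Then $\gamma$ has an $f$-extension $\sigma$ that is *locking for $f$*: no $f$-extension of $\sigma$ contains an error in $f$ after $\sigma$.

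*Proof:* Suppose not. Build a chain of $f$-extensions of $\gamma$. At step $n$, add an error in $f$. Then pass to an $f$-extension whose data contain the $n$th pair, if there is one. The limit $t$ has infinitely many errors in $f$, and $\mathrm{data}(t)\subseteq E_f$.

Suppose that $(c,e)\in E_f$ and $c$ recurs. When this pair was considered, a suitable extension existed: follow $t$ to its next visit to $c$ and answer $e$. So $(c,e)\in\mathrm{data}(t)$. Thus $t$ is for $f$, contradicting reliability. ■

### 3.2 Locking a Demon

A demon can be locked onto a world as well. Given $\nu$ and a set $S$ of conjectures, an *$S$-extension* of a finite $\nu$-run $\gamma$ is a finite $\nu$-run $\sigma\supseteq\gamma$ whose new conjectures lie in $S$.

**Lemma 3.2:** Let $\nu$ be a demon for a countable system $\mathcal F$, and let $\gamma$ be a finite $\nu$-run. Let $S\neq\emptyset$, and let $Z$ be the set of schemes occurring in $S$. Then there are an $S$-extension $\sigma$ of $\gamma$ and a world $z\in\mathcal F$ such that

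(a) every $S$-extension of $\sigma$ has its data in $E_z$, and

(b) for each pair in $E_z|Z$, every $S$-extension of $\sigma$ has an $S$-extension whose data contain that pair.

*Proof:* Suppose not. Build a chain of $S$-extensions of $\gamma$. At step $n$, the current run and $f_n$ violate (a) or (b). So we can pass to an $S$-extension such that either its data are not contained in $E_{f_n}$, or some pair in $E_{f_n}|Z$ is missing from the data of all its $S$-extensions. Do so, and then make the first $n+1$ conjectures in $S$.

Every scheme in $Z$ recurs in the limit run. So this run is for no world in $\mathcal F$, and is therefore successful. That is impossible for a $\nu$-run. ■

## 4. Characterization Theorem

Throughout this section, $\mathcal F=\{f_0,f_1,\dots\}$ is countable. As it stands, the definition of a successful run is $\Pi^0_4$. The two locking lemmas will remove one quantifier.

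### 4.1 Definitions

The *revolution game* for $\mathcal F$ is played by the Skeptic and the Scientist. Put $D_0=O_0=\emptyset$. In round $k=0,1,\dots$, the Skeptic names a world $z_k\in\mathcal F$. The Scientist replies with a finite *clue* $D_{k+1}\subseteq C\times\omega$ and a finite set $O_{k+1}\subseteq\mathcal F$.

Let $S_k$ be the set of conjectures correct in every member of $O_k$, and let $Z_k$ be the set of schemes occurring in $S_k$. Thus $Z_k$ is the *agreement zone* of $O_k$, and $Z_0=C$.

The Skeptic must ensure that

> (R1) $D_k\subseteq E_{z_k}$, and
>
> (R2) $E_{z_k}|Z_k\subseteq E_{z_{k-1}}$ if $k>0$.

The Scientist must ensure that

> (R3) $D_k\subseteq D_{k+1}\subseteq D_k\cup (E_{z_k}|Z_k)$, and
>
> (R4) $O_k\cup\{z_k\}\subseteq O_{k+1}$ and $S_{k+1}\neq\emptyset$.

The first player to break a rule loses. The Skeptic can always move legally by repeating himself. Since the zones decrease, every legal play satisfies

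$$E_{z_k}|Z_k\subseteq E_{z_j}|Z_j\quad(j\le k),\qquad\qquad D_l\subseteq E_{z_j}\quad(\text{all } j,l).\tag{1}$$

For an infinite legal play, put $D=\bigcup_kD_k$, $O=\bigcup_kO_k$ and $Z=\bigcap_kZ_k$. A world $f$ is

- *refuted* if $D\not\subseteq E_f$,
- *obeyed* if $f\in O$,
- *exposed* if $E_f|Z\not\subseteq E_{z_k}$ for some $k$.

The Scientist wins the play if every world in $\mathcal F$ is refuted, obeyed or exposed.

The rules are adapted from the revolution trees of [15]. The winning condition supplies what those trees leave out. To obey a world is to undertake never again to err in it, and this closes off some schemes for good. An exposed world can safely be ignored, because it predicts a datum that never comes under a scheme that stays open forever.

### 4.2 Example

The following system simplifies one in [15, Section 4.1.5]. Let $C=\omega$. For each finite set $X$ of positive integers there is a world $a_X$. Under every scheme, its evidence consists of the positive integers outside $X$. It makes $s$ false under the schemes $c<|X|$ and true under the others. One further world $d$ has evidence $\omega$ and makes $s$ false everywhere.

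The Skeptic plays $a_{X_0},a_{X_1},\dots$, where $X_0=\emptyset$ and each $X_k$ adds one number not occurring in $D_k$. The Scientist can keep moving legally, but in the limit $Z=\emptyset$. So $d$ is not exposed. It cannot be refuted, and it cannot be obeyed together with $a_\emptyset$. The Skeptic wins.

### 4.3 Detectors and Demons Characterized

**Theorem 4.1:** Let $\mathcal F$ be countable. Then, provably in $\mathsf{ACA}_0$:

(a) $\mathcal F$ has a reliable detector $\iff$ the Scientist has a winning strategy.

(b) $\mathcal F$ has a demon $\iff$ the Skeptic has a winning strategy.

We prove the four implications separately, so as not to assume determinacy.

**Lemma A:** A reliable detector $\delta$ yields a winning strategy for the Scientist.

*Proof:* She builds finite $\delta$-runs $\emptyset=\sigma_0\subset\sigma_1\subset\cdots$ and plays $D_k=\mathrm{data}(\sigma_k)$. After each legal move $z_k$, the following will hold.

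> $(I_k)$ In every $z_k$-extension of $\sigma_k$, the conjectures after $\sigma_k$ lie in $S_k$.

This is trivial for $k=0$. By (R1), $\mathrm{data}(\sigma_k)\subseteq E_{z_k}$. She chooses a proper $z_k$-extension $\sigma_{k+1}$ of $\sigma_k$ such that:

(i) $\sigma_{k+1}$ is locking for $z_k$;

(ii) for each $i\le k$, either $\sigma_{k+1}$ contains an error in $f_i$ after $\sigma_k$, or no $z_k$-extension of $\sigma_{k+1}$ contains an error in $f_i$ after $\sigma_{k+1}$;

(iii) each of the first $k$ pairs occurs either in $\mathrm{data}(\sigma_{k+1})$ or in the data of no $z_k$-extension of $\sigma_{k+1}$.

Each of these finitely many requirements can be met by passing to a $z_k$-extension, using Lemma 3.1 for (i). Each is preserved by further $z_k$-extensions. Let $O_{k+1}$ consist of $O_k$, $z_k$, and those $f_i$, $i\le k$, for which the second alternative of (ii) holds. Then:

> $(*)$ In every $z_k$-extension of $\sigma_{k+1}$, the conjectures after $\sigma_{k+1}$ lie in $S_{k+1}$.

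Since evidence sets are nonempty, $(*)$ also covers the next conjecture of $\delta$ after any such extension. This gives (R4), and $(I_k)$ gives (R3).

Now let $z_{k+1}$ be legal. Every $z_{k+1}$-extension of $\sigma_{k+1}$ is a $z_k$-extension, by induction on its length: the next scheme lies in $Z_{k+1}$ by $(*)$, so the next pair lies in $E_{z_k}$ by (R2). Hence $(I_{k+1})$ follows from $(*)$.

Consider an infinite legal play, and let $t=\bigcup_k\sigma_k$. Then $\mathrm{data}(t)=D$, which lies in every $E_{z_k}$ by (1). So $\mathrm{rec}(t)\subseteq Z$ by $(*)$.

Suppose that $f_i$ is neither refuted nor obeyed. By (ii), $t$ has infinitely many errors in $f_i$, so $t$ is not for $f_i$. Hence there is $(c,e)\in E_{f_i}\setminus D$ with $c\in\mathrm{rec}(t)$. Choose $k$ so that $(c,e)$ is among the first $k$ pairs. If $(c,e)$ were in $E_{z_k}$, we could follow $t$ beyond $\sigma_{k+1}$ to a visit to $c$ and answer $e$, contradicting (iii). So $f_i$ is exposed. ■

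**Lemma B:** A demon $\nu$ yields a winning strategy for the Skeptic.

*Proof:* He builds finite $\nu$-runs $\sigma_0\subset\sigma_1\subset\cdots$ such that $D_k\subseteq\mathrm{data}(\sigma_k)$ and $(\sigma_k,z_k)$ satisfies (a) and (b) of Lemma 3.2 for $S_k$. That lemma supplies $(\sigma_0,z_0)$.

Given a legal reply $(D_{k+1},O_{k+1})$, he uses (R3) and (b) to pass to an $S_k$-extension of $\sigma_k$ whose data contain $D_{k+1}$. He continues it with the first $k+1$ conjectures in $S_{k+1}$. He then applies Lemma 3.2 for $S_{k+1}$ to obtain $(\sigma_{k+1},z_{k+1})$.

Rule (R1) holds by (a). For (R2), each pair in $E_{z_{k+1}}|Z_{k+1}$ occurs in an $S_{k+1}$-extension of $\sigma_{k+1}$, by (b). This is an $S_k$-extension of $\sigma_k$, so the pair lies in $E_{z_k}$, by (a).

Consider an infinite legal play, and let $t=\bigcup_k\sigma_k$. All conjectures after $\sigma_k$ lie in $S_k$. So $\mathrm{data}(t)\subseteq E_{z_k}$ for all $k$, and $t$ has only finitely many errors in each obeyed world. Each $c\in Z$ recurs, because $(c,tv_{z_0}(c))$ is among the first $k+1$ members of $S_{k+1}$ for all large $k$.

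Since $\nu$ is a demon, $t$ is for some $f$ in which it has infinitely many errors. This $f$ is not obeyed. It is not refuted, since $D\subseteq\mathrm{data}(t)\subseteq E_f$. It is not exposed, since $E_f|Z\subseteq\mathrm{data}(t)\subseteq E_{z_k}$ for all $k$. ■

**Lemma C:** A winning strategy for the Scientist yields a reliable detector.

**Lemma D:** A winning strategy for the Skeptic yields a demon.

*Proofs:* see Appendix. ■

The detector of Lemma C adapts the depth-first search of [15]. The demon of Lemma D is a priority construction that guesses which worlds its opponent will eventually obey.

In all four lemmas, and in Section 3, each choice can be taken to be the least finite object satisfying a fixed arithmetical condition. The verifications use only arithmetical induction. So the proofs go through in $\mathsf{ACA}_0$, and Theorem 4.1 follows. ■

**Corollary 4.2:** The Scientist's winning condition is $\Pi^0_3$, uniformly in the code of $\mathcal F$. Hence $\mathsf{ACA}_0+\Sigma^0_3\text{-Det}$ proves that every countable system has a reliable detector or a demon.

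*Proof:* Each instance of a rule is $\Sigma^0_1$ or $\Pi^0_1$. So "the Skeptic is first to break a rule" is $\Sigma^0_2$, and "no rule is broken" is $\Pi^0_2$. Being refuted and being obeyed are $\Sigma^0_1$. Membership in $Z$ is $\Pi^0_1$, so being exposed is $\Sigma^0_2$. Quantifying over the worlds gives $\Pi^0_3$. ■

## 5. Completeness Results

### 5.1 Definitions

We now simulate an arbitrary $\Pi^0_3$ game. There are two obstacles. A world keeps no record of what the scientist has done, so she can try one move and then try another. And countably many worlds cannot list the uncountably many plays of the game. We therefore let the Skeptic reveal a whole strategy for II, a finite piece at a time, while the Scientist must keep open a witness that this strategy fails.

Let $A\subseteq2^\omega$ be given by
$$x\in A\iff\forall i\,\exists j\,\forall n\ R(i,j,x[n]).$$
A finite or infinite binary sequence $x$ *admits* $u\in\omega^{<\omega}$ if $R(i,u(i),p)$ holds for all $i<|u|$ and all finite $p\subseteq x$. An infinite $x$ lies in $A$ if and only if it admits every initial segment of some $y\in\omega^\omega$. We may assume:

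> (W) The empty sequence admits every $u$. If $x$ is finite or $x\in A$, and $x$ admits $u$, then $x$ admits some child $u*j$ of $u$.

To arrange this, replace $R$ by the relation that holds of $(i,\langle j,l\rangle,p)$ when either $|p|\le l$, or $R(i,j,p')$ holds for all $p'\subseteq p$. This does not change $A$.

A *plan* of depth $n$ is a function $\rho$ from the binary sequences of odd length less than $2n$ to $\{0,1\}$. It is a strategy for II's first $n$ moves. A *$\rho$-play* is a binary sequence of length $2n$ in which II follows $\rho$. The plan $\rho$ *blocks* $u$ if no $\rho$-play admits $u$.

The system $\mathcal F_A$ has two kinds of schemes:

- a *probe* $(q,l)$ for each binary sequence $q$ of odd length and each $l\in\omega$;
- a *witness* $u$ for each nonempty $u\in\omega^{<\omega}$.

It has two kinds of worlds:

- a *plan world* $g_{\rho,m}$ for each plan $\rho$ and each function $m:\mathrm{dom}\,\rho\to\omega$;
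- a *rule world* $r_v$ for each $v\in\omega^{<\omega}$.

The table defines these worlds. Wherever $s$ is not false, it is true.

| | under the probe $(q,l)$ | under the witness $u$ |
|---|---|---|
| $g_{\rho,m}$ makes $s$ false iff | $l<\mathrm{depth}(\rho)$ | $\rho$ blocks $u$ |
| evidence of $g_{\rho,m}$ | $\{\rho(q)\}$ if $q\in\mathrm{dom}\,\rho$ and $l\ge m(q)$; otherwise $\{0,1\}$ | $\{0\}$ |
| $r_v$ makes $s$ false iff | $v=\emptyset$ | $v=\emptyset$ or $v=u$ |
| evidence of $r_v$ | $\{0,1\}$ | $\{0,1\}$ if $u$ is a child of $v$; otherwise $\{0\}$ |

List the worlds as $f_0,f_1,\dots$, each name occurring once. The code of $\mathcal F_A$ is uniformly computable from $R$. Notice that $g_{\emptyset,\emptyset}$ makes $s$ true everywhere.

### 5.2 The Simulation

**Lemma 5.1:** If the Skeptic has a winning strategy for $\mathcal F_A$, then II has a winning strategy in $G(A)$. This is provable in $\mathsf{ACA}_0$.

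*Proof:* The Skeptic's first move is not a rule world $r_v$. If it were, the clue $\{(v*0,1)\}$ would refute every other world, and the Scientist would win by obeying $r_v$ alone.

Player II runs a private revolution game against the Skeptic's strategy, taking the Scientist's part. Suppose that the moves so far are plan worlds $z_j=g_{\rho_j,m_j}$ with $\rho_0\subseteq\dots\subseteq\rho_k$. In $G(A)$, II follows $\rho_k$ until the position is a $\rho_k$-play $p_k$. In the private game, II then adds $z_k$ to $O_k$ and treats each of $f_0,\dots,f_k$ as follows.

- A rule world $r_v$ is obeyed if $p_k$ does not admit $v$.
- A plan world $g_{\rho,m}$ with $\rho\subseteq\rho_k$ is obeyed.
- A plan world $g_{\rho,m}$ with $\rho\not\subseteq\rho_k$ is refuted. Choose $q\in\mathrm{dom}\,\rho$ at which $\rho_k$ is undefined or differs from $\rho$. Add $((q,l),1-\rho(q))$ to the clue, where $l\ge m(q)$ and $(q,l)\in Z_k$.

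The world $r_\emptyset$ is never obeyed. So in each round, all obeyed worlds make $s$ true under all probes with sufficiently large $l$. Hence the required $l$ exists and (R4) holds. The added pairs lie in $E_{z_k}$, so (R3) holds.

The Skeptic's next move is again a plan world extending $\rho_k$. If $\rho_k\ne\emptyset$, this follows from (R2) at the probes $(q,l)$ with $q\in\mathrm{dom}\,\rho_k$ and $l$ large. If $\rho_k=\emptyset$, then $O_{k+1}=\{g_{\emptyset,\emptyset}\}$ by (W), so $Z_{k+1}=C$, and (R2) at $v*0$ excludes $r_v$. Thus the private game continues forever.

Let $x=\bigcup_kp_k$, and suppose that $x$ is finite or $x\in A$. We show that the Scientist wins the private game. Every plan world is obeyed or refuted. If $x$ does not admit $v$, then $r_v$ is eventually obeyed.

If $x$ admits $v$, then by (W) it admits a child $u$ of $v$. No obeyed plan world has a plan $\rho$ that blocks $u$, because some initial segment of $x$ is a $\rho$-play. Neither $r_u$ nor $r_\emptyset$ is obeyed. So all obeyed worlds make $s$ true under $u$, and $u\in Z$. Since $(u,1)\in E_{r_v}\setminus E_{z_0}$, the world $r_v$ is exposed.

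This contradicts the assumption that the Skeptic's strategy wins. So $x$ is infinite, which means that II's procedure always yields a next move, and $x\notin A$. ■

**Lemma 5.2:** If the Scientist has a winning strategy for $\mathcal F_A$, then I has a winning strategy in $G(A)$. This is provable in $\mathsf{ATR}_0$.

*Proof:* We first show how to defeat each strategy for II when it is known in advance. We then remove the need for this knowledge.

*Step 1.* Let $\tau$ be a strategy for II, defined on all binary sequences of odd length. Let $\tau_k$ be its restriction to a plan of depth $k$. Against the Scientist's strategy, let the Skeptic play $z_k=g_{\tau_k,m_k}$. Here $m_0=\emptyset$, and $m_k$ extends $m_{k-1}$ by giving each new argument the least value exceeding every $l$ that occurs in a probe in $D_k$. Then $D_k\subseteq E_{z_k}\subseteq E_{z_{k-1}}$, so these moves are legal. Write $Z^\tau$ for the limiting zone.

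The obeyed world $z_0$ makes $s$ true everywhere. So $Z^\tau$ consists of the schemes under which all obeyed worlds make $s$ true. Every $z_k$ is obeyed, so $Z^\tau$ contains no probe.

Let $v=\emptyset$ or $v\in Z^\tau$. Then $r_v$ is not obeyed; in the first case this follows from (R4). It is not refuted, since $D\subseteq E_{z_0}\subseteq E_{r_v}$. So it is exposed. Under witnesses, its evidence exceeds that of the $z_k$ only at children of $v$. Hence some child of $v$ lies in $Z^\tau$. We may therefore define $y_\tau\in\omega^\omega$ by
$$y_\tau(i)=\text{the least } j \text{ such that } y_\tau[i]*j\in Z^\tau .$$

Since $z_k$ is obeyed, some $\tau_k$-play admits $y_\tau[k]$. As $k$ varies, such plays form an infinite, finitely branching tree. Put
$$B=\{(x,\tau): x\text{ admits every initial segment of }y_\tau\}.$$
By König's lemma,

> $(\dagger)$ for every $\tau$ there is a play $x$ in which II follows $\tau$ and $(x,\tau)\in B$.

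Also, $(x,\tau)\in B$ implies $x\in A$.

*Step 2.* We check that $B$ is $\Pi^0_2$ relative to $R$ and the Scientist's strategy. Her reply in round $k$ depends only on $\tau_k$, so "$u\in Z^\tau$" is $\Pi^0_1$. Thus "$u\subseteq y_\tau$" is a finite conjunction of $\Pi^0_1$ and $\Sigma^0_1$ conditions, and is $\Sigma^0_2$. Since "$x$ admits $u$" is $\Pi^0_1$, the statement
$$\forall u\,(u\subseteq y_\tau\Rightarrow x\text{ admits }u)$$
is $\Pi^0_2$.

*Step 3.* List the binary sequences of odd length as $q_0,q_1,\dots$ in order of length. Consider an auxiliary game. In round $n$, I plays $x(2n)$, II plays $x(2n+1)$, and then I plays an extra bit, which we call $\tau(q_n)$. Player I wins if $(x,\tau)\in B$. By (G2), this game is determined.

Suppose that II has a winning strategy $\tau^*$. Define $\tau(q_j)$ by recursion on $j$. If $|q_j|=2n+1$, let $\tau(q_j)$ be the reply of $\tau^*$ when the ordinary moves so far are $q_j$ and the extra bits so far are $\tau(q_0),\dots,\tau(q_{n-1})$. These bits are already defined, since $n\le j$. Take $x$ as in $(\dagger)$. Then $(x,\tau)$ is a play according to $\tau^*$ that I wins, which is a contradiction.

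So I has a winning strategy in the auxiliary game. Keeping the extra bits to himself, he wins $G(A)$. ■

### 5.3 The Main Theorems

**Theorem 5.3:** Over $\mathsf{ATR}_0$, the following are equivalent.

(a) Every countable system has a reliable detector or a demon.

(b) $\Sigma^0_3\text{-Det}$.

In particular, (a) is provable in $\Pi^1_3\text{-}\mathsf{CA}_0$ but not in $\Delta^1_3\text{-}\mathsf{CA}_0$.

*Proof:* Corollary 4.2 shows that (b) implies (a). Assume (a), and let $A\subseteq2^\omega$ be $\Pi^0_3$ in some real. By Theorem 4.1, one of the players wins the revolution game for $\mathcal F_A$. By Lemmas 5.1 and 5.2, $G(A)$ is determined. The last assertion follows from (G1). ■

**Theorem 5.4:** The set of indices of computable, detectable systems is $\Game\Pi^0_3$-complete under many-one reductions. The set of codes of countable, detectable systems is complete for boldface $\Game\Pi^0_3$ under continuous reductions.

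*Proof:* The upper bounds follow from Theorem 4.1 and Corollary 4.2. The requirement that a real or an index actually present a system is $\Pi^0_2$, and can be added to the winning condition.

If $\mathcal F_A$ is detectable, then I wins $G(A)$, by Theorem 4.1 and Lemma 5.2. If it is not, then the Skeptic wins the revolution game, which is determined, and so II wins $G(A)$ by Lemma 5.1. Since the code of $\mathcal F_A$ is uniformly computable from $R$, this gives both reductions. ■

### 5.4 The Limits of Structural Conditions and Universal Methods

**Corollary 5.5:**

(a) Detectability of countable systems is neither analytic nor coanalytic.

(b) No Borel function assigns to the code of each countable system a detector that is reliable whenever the system is detectable.

(c) Some computable, detectable system has no reliable detector in $\Game\Sigma^0_3\cap\Game\Pi^0_3$. In particular, it has no hyperarithmetical reliable detector.

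*Proof:* Part (a) follows from Theorem 5.4 and (G3). The relation "$\delta$ is reliable for $\mathcal F$" is $\Pi^1_1$. So a function as in (b) would make detectability coanalytic. If (c) failed, then by the closure property in (G3), the index set of Theorem 5.4 would lie in $\Game\Sigma^0_3$. This contradicts its completeness. ■

The condition of Kelly and Glymour asserts that there is a countable object with certain arithmetical properties. Every condition of that form is analytic. So by (a), no arithmetical amendment to their notions of completeness and safety can cover infinitely many schemes.

### 5.5 Truth-Stable Detection

*Truth-stable* detection [15] requires in addition that, in any run for a world in $\mathcal F$, the conjectured truth values be eventually constant.

**Theorem 5.6:** Theorems 5.3 and 5.4 and Corollary 5.5 also hold when success is defined by truth-stable detection.

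*Proof:* see Appendix. ■

## 6. Uncountably Many Worlds

A world is a point of the compact space $\{\mathsf T,\mathsf F,\mathsf U\}^C\times2^{C\times\omega}$, so we may speak of compact and of analytic systems. Call a system *deterministic* if each of its evidence sets is $\{0\}$ or $\{1\}$.

With a single scheme, a run is for $f$ exactly when its data equal $E_f$. So for a Borel system the successful runs form a Borel set, and ZFC proves that there is a reliable detector or a demon. With infinitely many schemes, the situation changes.

**Lemma 6.1:** For each coanalytic $A\subseteq2^\omega$ there is a compact, deterministic system $\mathcal H_A$ such that

(a) $\mathcal H_A$ has a reliable detector $\iff$ I has a winning strategy in $G(A)$, and

(b) $\mathcal H_A$ has a demon $\iff$ II has a winning strategy in $G(A)$.

If $A$ is lightface $\Pi^1_1$, then $\mathcal H_A$ is effectively closed.

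*Proof:* Choose a nonempty tree $Y$ such that $x\notin A$ if and only if there is $w\in\omega^\omega$ with $(x[k],w[k])\in Y$ for all $k$. The schemes are the binary sequences of odd length. We code a bound for $w$ by the sparseness of a set of schemes, a familiar device (compare [8]).

Call a set $B$ of schemes *thin* if its members can be listed as a finite or infinite sequence $q_0,q_1,\dots$ of strictly increasing lengths such that, for each $q_k$ in the list:

- $q_k[k]\subseteq q_j$ for every later $q_j$, and
- there is $w\in\omega^k$ with $(q_k[k],w)\in Y$ and $w(i)\le|q_i|$ for all $i<k$.

The empty set and all singletons are thin. A failure of thinness is visible below some finite length, so the thin sets form a closed family. We need two facts about them.

(T1) An infinite thin set converges to a point outside $A$. The first clause gives the limit, and the second gives $w$ by König's lemma.

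(T2) Suppose that $x\notin A$ and that each $x[k]$ is extended by infinitely many members of a set $V$ of schemes. Then $V$ has an infinite thin subset. To see this, fix $w$ for $x$, and choose $q_k\in V$ of increasing lengths with $x[k]\subseteq q_k$ and $|q_k|\ge w(k)$.

For a strategy $\tau$ for II, let $B_\tau$ be the set of schemes in which II has departed from $\tau$. Let $h_{\tau,B}$ be the world that has evidence $\{\tau(q)\}$ under $q$, and that makes $s$ false on $B$ and true elsewhere. Let $\mathcal H_A$ consist of all $h_{\tau,B}$ such that $B$ is thin or $B=B_\tau$. This system is closed, and effectively so if $Y$ is computable.

*Claim 1.* Let $t_x$ be the run with conjectures $(x[2n+1],\mathsf T)$ and data $x(2n+1)$. If $x\in A$, then $t_x$ is successful.

Suppose that $t_x$ is for $h_{\tau,B}$. Then II follows $\tau$ in $x$, so $t_x$ never visits $B_\tau$. By (T1), a thin set contains only finitely many initial segments of $x$. In either case there are only finitely many errors.

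*Claim 2.* Let $t$ be a successful run in which each scheme $q$ is answered by $\tau(q)$. Let $L(t)$ be the set of $x$ such that each $x[k]$ is extended by infinitely many visited schemes. Then $L(t)$ is nonempty, and its members lie in $A$ and follow $\tau$.

The run $t$ is for every $h_{\tau,B}\in\mathcal H_A$. Taking $B=\emptyset$ shows that all but finitely many conjectured values are $\mathsf T$. So $B_\tau$ and each thin set are visited only finitely often. In particular, each scheme is visited only finitely often, so $L(t)\neq\emptyset$ by König's lemma. Its members follow $\tau$ because $B_\tau$ is visited only finitely often. They lie in $A$ by (T2).

We now prove (b). If $\tau$ wins for II, then answering each $q$ by $\tau(q)$ is a demon, by Claim 2. Conversely, a demon presents only bits, since any other datum makes the run successful. At each position $q$, let II submit $(q,\mathsf T)$ to the demon and play its answer. The resulting run $t_x$ is unsuccessful, so $x\notin A$ by Claim 1.

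For (a), a winning strategy for I gives a detector that treats the data as II's moves and produces the runs $t_x$. It is reliable by Claim 1.

Conversely, let $\delta$ be reliable, and let $t^\tau$ be its run against the answers $\tau(q)$. The set $L=\bigcup_\tau L(t^\tau)$ is analytic, and $L\subseteq A$ by Claim 2. By Lusin's separation theorem, there is a Borel set $A'$ with $L\subseteq A'\subseteq A$. By Claim 2, no $\tau$ wins $G(A')$ for II. By Borel determinacy, I wins $G(A')$, and hence $G(A)$. ■

**Theorem 6.2:** Over ZFC, the following are equivalent.

(a) Every analytic system has a reliable detector or a demon.

(b) Every compact, deterministic system has a reliable detector or a demon.

(c) Every real has a sharp.

Moreover, there is an effectively closed, deterministic system that has no reliable detector, and that has a demon if and only if $0^\#$ exists.

*Proof:* For an analytic system, the set of unsuccessful runs is analytic. So (c) implies (a), by (G4). Clearly (a) implies (b). By Lemma 6.1, (b) implies coanalytic determinacy, and hence (c). For the last assertion, apply Lemma 6.1 to the set $A$ in (G4). ■

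## 7. Conclusion

We have located theory-laden inquiry exactly among the infinite games. Three morals follow.

First, the defense of methodology in [15] survives the passage to infinitely many schemes, but in a weaker form. There is still a complete norm for countable problems: find a winning strategy in the revolution game and follow the detector of Lemma C. But no Borel procedure can carry out this advice or any other complete advice.

Second, the difficulty comes from allowing endless novelty. For a fixed finite number of schemes, revolution trees have bounded depth, and the condition of Kelly and Glymour unwinds into an arithmetical one. Their condition is also arithmetical when there are infinitely many schemes but the scientist must settle on one [15, Corollary 4.3.1]. Once she may keep moving to new schemes, solvability becomes $\Game\Pi^0_3$-complete, even if her truth values must settle down.

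Third, the completeness of skeptical argument is a strong mathematical assumption. The claim that every unsolvable problem can be shown unsolvable by a demon amounts to $\Sigma^0_3$ determinacy for countable problems, and to a large cardinal axiom for compact ones.

Several questions remain. We do not know whether $\mathsf{ATR}_0$ can be replaced by $\mathsf{ACA}_0$ in Theorem 5.3. It is used only in the last step of Lemma 5.2. Kelly and Glymour also propose worlds that respond to the whole history of inquiry. Our reduction depends on the scientist's being able to return to a scheme and find it unchanged. It would be interesting to know whether, without this assumption, the alternative between method and demon for countable problems is still provable in second-order arithmetic.

## Appendix

**Proof of Lemma C:** Fix a winning strategy for the Scientist. A *node* is a finite sequence $p=(z_0,\dots,z_{k-1})$ of legal moves against it. Write $D_p,O_p,S_p,Z_p$ for the resulting $D_k,O_k,S_k,Z_k$.

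The detector keeps a current node $p$, initially empty. At stage $n=0,1,\dots$, let $X$ be the set of pairs read so far. It performs the first applicable instruction:

1. If $X\not\subseteq E_{z_j}$ for some $j<|p|$, replace $p$ by $p[j]$ for the least such $j$.
2. If there is $i\le n$ such that $p*f_i$ is a node and $D_{p*f_i}\subseteq X\subseteq E_{f_i}$, replace $p$ by $p*f_i$ for the least such $i$.
3. Leave $p$ unchanged.

Call the result $p_n$. The detector then makes the first $n+1$ conjectures in $S_{p_n}$, reading a datum after each.

Let $t$ be a run of this detector that is for $f=f_i$. Call a node $q$ *permanent* if $q\subseteq p_n$ for all large $n$. The empty node is permanent. If $q=(z_0,\dots,z_{k-1})$ is permanent, the instructions give
$$D_q\subseteq\mathrm{data}(t)\subseteq E_{z_j}\qquad(j<k).\tag{2}$$

*Every permanent node $q$ has a permanent child.* Suppose not. Each child of $q$ held at a late stage is later dropped by instruction 1, which returns the detector exactly to $q$. So $p_n=q$ infinitely often, and every scheme in $Z_q$ recurs. Since $t$ is for $f$,
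$$E_f|Z_q\subseteq\mathrm{data}(t)\subseteq E_f .$$
Together with (2), this shows that $f$ satisfies (R1) and (R2) at $q$. So $q*f$ is a node, and $D_{q*f}\subseteq\mathrm{data}(t)$ by (R3).

Hence at every sufficiently late stage that begins at $q$, instruction 2 adopts some $q*f_j$ with $j\le i$. This child is dropped only when $X\not\subseteq E_{f_j}$, and then it is never adopted again. There are only $i+1$ candidates, so we have a contradiction.

The permanent nodes therefore form an infinite legal play, which the Scientist wins. By (2), $D\subseteq\mathrm{data}(t)\subseteq E_f$, so $f$ is not refuted.

When the permanent node of length $k\ge1$ is last adopted, the detector makes at least the first $k$ conjectures in $S_k$. For $c\in Z$ and all large $k$, these include $(c,tv_{z_0}(c))$. So $Z\subseteq\mathrm{rec}(t)$, and $E_f|Z\subseteq\mathrm{data}(t)\subseteq E_{z_k}$ for every $k$. Thus $f$ is not exposed.

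It follows that $f$ is obeyed, so $f\in O_q$ for some permanent $q$. All sufficiently late conjectures lie in $S_q$, and so are correct in $f$. ■

**Proof of Lemma D:** Fix a winning strategy for the Skeptic. The demon keeps a legal position
$$z_0,\ (D_1,O_1),\ z_1,\ \dots,\ (D_k,O_k),\ z_k$$
played according to this strategy. We call $(D_j,O_j,z_j)$ *level $j$*, and write $\beta_j$ for the time at which the current level $j$ was appended. The demon also keeps a finite, growing set $P$ of *promised* pairs. Initially only level $0$ is present, $\beta_0=0$ and $P=\emptyset$.

At time $n$, on receiving $(c_n,b_n)$, the demon does the following.

1. *Cut.* Let $k$ be the highest level with $(c_n,b_n)\in S_k$. Delete all higher levels, and put $h_n=k$.
2. *Promise.* Add to $P$ those of the first $n$ pairs that lie in $E_{z_k}|Z_k$, together with $(c_n,\min E_{z_k}(c_n))$.
3. *Answer.* Present the least $e$ such that $(c_n,e)$ is promised and has not yet been presented. If there is none, present the least $e$ with $(c_n,e)\in P$.
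4. *Extend.* Let $O'$ consist of $O_k$, $z_k$, and each $f_i$ with $i\le k$ in which no error was made at times $\beta_k,\dots,n$. If some conjecture is correct in all members of $O'$, append the Scientist's move $(P,O')$ and the Skeptic's reply as level $k+1$, with $\beta_{k+1}=n$.

At all times, every level $j$ that is present satisfies
$$D_j\subseteq P\subseteq D_j\cup(E_{z_j}|Z_j)\subseteq E_{z_j}.\tag{3}$$
Step 2 preserves this by (1), since $c_n\in Z_k$. By (3), the move in step 4 is legal. The new level satisfies (3) because its clue is $P$.

Let $t$ be any resulting run, and let $P_\infty$ be the set of all pairs ever promised. Step 3 ensures that
$$P_\infty|\mathrm{rec}(t)\subseteq\mathrm{data}(t)\subseteq P_\infty.\tag{4}$$
We show that $t$ is unsuccessful.

*Case 1: $k=\liminf_n h_n$ is finite.* From some time on, levels $0,\dots,k$ are fixed and all conjectures lie in $S_k$. So $\mathrm{rec}(t)\subseteq Z_k$, and $P_\infty\subseteq E_{z_k}$ by (3). Since $h_n=k$ infinitely often, step 2 gives $E_{z_k}|Z_k\subseteq P_\infty$. By (4), $t$ is for $z_k$.

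Suppose that $t$ has only finitely many errors in $z_k$. At all sufficiently late times with $h_n=k$, the set $O'$ is the same. It consists of $O_k$, $z_k$, and those $f_i$, $i\le k$, in which no error is ever made from time $\beta_k$ on. All sufficiently late conjectures are correct in every member of this set. So at some late time level $k+1$ is appended and never deleted. This contradicts the choice of $k$. Hence $t$ has infinitely many errors in $z_k$.

*Case 2: $h_n\to\infty$.* Every level is eventually fixed, and the final levels form an infinite legal play, which the Skeptic wins. Choose $f=f_i$ that is neither refuted, obeyed nor exposed in this play.

Let $n_k$ be the time at which the final level $k+1$ is appended. The $n_k$ strictly increase, $h_{n_k}=k$, and levels $0,\dots,k$ are already final at time $n_k$. Since $D_{k+1}$ is the value of $P$ at that time, $D=P_\infty$. As $f$ is not refuted, (4) gives $\mathrm{data}(t)\subseteq E_f$.

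Since $h_n\to\infty$, we have $\mathrm{rec}(t)\subseteq Z$. As $f$ is not exposed, each pair in $E_f|\mathrm{rec}(t)$ lies in $E_{z_k}|Z_k$ for every $k$. So it is promised at time $n_k$ for large $k$, and it is presented, by (4). Thus $t$ is for $f$.

Finally, $f$ is not obeyed. So for each $k>i$, step 4 shows that an error in $f$ was made at or after time $\beta_k=n_{k-1}$. Hence $t$ has infinitely many errors in $f$. ■

**Proof of Theorem 5.6:** Change the revolution game as follows. With her first reply the Scientist also names a truth value $b$. For $k\ge1$, let $S_k$ consist of the conjectures *with value $b$* that are correct in every member of $O_k$, and let $Z_k$ be their set of schemes. The winning condition is still $\Pi^0_3$. The earlier proofs need only the following changes.

- *Lemma A.* In the proof of Lemma 3.1, force at each step either an error or a change of truth value. This shows that $\sigma_1$ can also be chosen so that all its $z_0$-extensions use a single value $b$ after $\sigma_1$. The Scientist names this value.
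- *Lemma B.* Lemma 3.2 is unaffected. The values in the limit run are eventually constant, so its failure is again due to infinitely many errors.
- *Lemma C.* All late conjectures have the value named at the permanent node of length one.
- *Lemma D.* When step 4 is performed at level $0$, the demon names $b=b_n$. At every level, step 4 tests for a correct conjecture with the named value. In Case 1, suppose for contradiction that there are finitely many errors in $z_k$ *and* that the values are eventually constant.
- *Lemma 5.1.* Against an opening move $r_v$, the Scientist names the value that $r_v$ assigns under $v*0$. Otherwise she names $\mathsf T$. Each scheme that the proof places in a later zone is one under which all obeyed worlds make $s$ true.
- *Lemma 5.2.* Since $z_0$ makes $s$ true everywhere, (R4) forces $b=\mathsf T$.

The proofs of Theorems 5.3 and 5.4 and Corollary 5.5 now apply unchanged. ■
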